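# Test–Trim–Release: The Sharp Error Exponent of Differentially Private Community Detection on Sparse Degree-Corrected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community labels computed from a network can reveal which edges are present. We determine how accurately the labels can be released under $(\varepsilon,\delta)$ edge differential privacy in the degree-corrected stochastic blockmodel, with $K$ communities, an unknown well-conditioned connectivity matrix, and degrees of order $d$. For this model, Wang and Shen (2026) obtained an error polynomial in $1/d$, and exact recovery for $d\gtrsim\sqrt n$, both with $\delta>0$. We propose Test–Trim–Release (TTR), a polynomial-time procedure with expected misclustering rate at most $\exp\{-(1-o(1))J\}$ for an explicit exponent $J\gtrsim\varepsilon d$. A matching lower bound shows that $J$ is the minimax exponent on sparse networks, including its leading constant. The result holds for bounded $\varepsilon$ with $\varepsilon d\to\infty$ arbitrarily slowly. It covers pure privacy, and every $\delta>0$ apart from one transition window that arises only when $\varepsilon\to0$. The main tool is a release of neighbor counts that pays for each edge once, although each edge is counted at both endpoints.

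## 1 Introduction

Consider an undirected network on $n$ nodes, with adjacency matrix $A$ and unobserved community labels $\ell\in[K]^n$. An estimate of $\ell$ is a function of the edges, so publishing it may expose individual relationships. Edge differential privacy (edge-DP) prevents this by requiring that the law of the published labels barely change when one edge is added or removed.

Wang and Shen (2026) study this problem under the degree-corrected stochastic blockmodel (DCSBM) with degree scale $d$. Their main theorem assumes $d\ge C\log n$, $\varepsilon\gtrsim(\log n)/d$ and $\exp(-a_0\varepsilon d/\log n)\le\delta\le1/n$. It shows that, with probability $1-O(1/n)$, their spectral method NetPTR mislabels a fraction
$$
O\Big(\frac1d+\frac{\log(1/\delta)}{\varepsilon^2d^2}\Big)\tag{1}
$$
of the nodes, and no node at all if $d\gtrsim\sqrt n$. Without privacy the optimal error is exponentially small in $d$. We ask which exponent is optimal under privacy.

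A natural strategy is to compute rough labels, count the neighbors of each node in each rough community, and classify the node from a noisy version of its counts. The obstacle is that one edge enters the counts of two nodes. Independent Laplace noise must therefore have scale $2/\varepsilon$, whereas the lower bound for a single node corresponds to scale $1/\varepsilon$. This factor of two appears in the exponent of the risk.

TTR removes the factor. It tests whether the network is close to a private low-rank estimate, trims small dense subgraphs, and releases the counts with correlated noise. The noise density has one interaction term per edge, which cancels the second charge for that edge.

### 1.1 Our Contributions

First, we replace (1) by $C\exp\{-c\min(\varepsilon,1)d\}$ on the whole model class of Wang and Shen, with no condition on $d$ or $\delta$. Exact recovery follows once $\min(\varepsilon,1)d\ge C\log n$, even when $\delta=0$.

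Second, we identify the constant in the exponent. Theorems 2 and 3 show that the minimax risk is $\exp\{-(1+o(1))J\}$, and that it is attained in polynomial time without knowing the connectivity matrix, the community sizes or the individual degree parameters. The communities need not be balanced or assortative.

Third, we determine the role of $\delta$. Privacy leaves the exponent unchanged when $\log(1/\delta)=o(\varepsilon d)$. Below an explicit value of $\delta$, approximate privacy is no better than pure privacy.

Finally, we give two tools that may be useful elsewhere. One is a trimming map with sensitivity $1+o(1)$. The other is the count release described above.

### 1.2 Related Literature

Without privacy, minimax exponents were found by Zhang and Zhou (2016) for the blockmodel and by Gao et al. (2018) for the assortative DCSBM. Abbe and Sandon (2015) introduced the Chernoff–Hellinger divergence for general connectivity matrices. From this literature we take the two-stage design and the reduction of the lower bound to a test for one node.

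Edge-private exact recovery is studied by Mohamed et al. (2022), Chen et al. (2023), Nguyen and Vullikanti (2024) and Cohen-Addad et al. (2026). The closest results on misclustering rates concern two communities without degree correction. Chen et al. (2023) attain the optimal exponent up to a constant factor under pure privacy, in exponential time. Chen, Sridharan and Steurer (2026) give polynomial-time pure-DP algorithms for weak recovery and for vanishing error. Both papers allow a weak contrast between communities, which we do not treat. Our pilot estimate adapts the sketch-and-decode method of the latter paper. To our knowledge, no earlier work gives the sharp edge-private exponent for the DCSBM. Local privacy (Hehir et al., 2022) and node privacy (Klopp and Zadik, 2026; Marchis et al., 2026) are stronger requirements with different rates.

*Techniques.* Our test follows propose-test-release (Dwork and Lei, 2009), as NetPTR does. Mapping a graph to a class with low sensitivity goes back to Blocki et al. (2013). Grothendieck's inequality and factorization were applied to sparse networks by Guédon and Vershynin (2016) and Le et al. (2017). The monotonicity of dense subgraphs is familiar from load balancing (Hajek, 1990). For $\delta=0$ our decision rule is related to the clamped likelihood ratio test of Canonne et al. (2019). Mixing with a uniform output to absorb a tiny additive privacy error is a standard device.

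### 1.3 Organization and Notations

Section 2 defines the model and the exponent. Section 3 constructs TTR, and Section 4 states the upper and lower bounds. All proofs are in the supplementary material that follows.

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $|M|_1=\sum_{i<j}|M_{ij}|$. The projection of $x$ onto $[0,1]$ is $[x]_0^1$. Positive constants $c,C$ depend only on the fixed parameters $(K,C_0,\rho,a,b)$ introduced below. Limits are taken along arbitrary parameter sequences with $\varepsilon d\to\infty$.

## 2 Network Model and the Private Error Exponent

### 2.1 Network Model and Edge Privacy

An estimator $\hat\ell$ is $(\varepsilon,\delta)$-edge-DP if
$$
\mathbb P(\hat\ell(A)\in E)\le e^\varepsilon\,\mathbb P(\hat\ell(A')\in E)+\delta
$$
for all sets $E$ and all graphs $A,A'$ that differ in one edge. Its loss is $\operatorname{err}(\hat\ell)=\min_\pi n^{-1}|\{i:\pi(\hat\ell(i))\ne\ell(i)\}|$, where $\pi$ ranges over permutations of $[K]$.

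Fix $K\ge2$, $C_0\ge1$, $\rho>0$ and $0<a\le1\le b$. Let $\theta_0\in(0,1]$, $d=n\theta_0^2$, $0<\varepsilon\le C_0$ and $0\le\delta\le1$. We use two small parameters,
$$
\kappa=(\varepsilon d)^{-1/100},\qquad\eta=\{\log(1/\kappa)\}^{-1/2}.
$$
Unless stated otherwise, $\varepsilon d$ exceeds a large constant. Below that constant, TTR returns a fixed label vector. Note that $n\ge d\ge\kappa^{-100}/C_0$, and that $\kappa$ vanishes faster than every power of $\eta$.

Under the DCSBM, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}$. Write $s_i=\theta_i/\theta_0$.

**Definition 1.** Let $P$ be a symmetric nonnegative $K\times K$ matrix with singular values in $[C_0^{-1},C_0]$. Let $\mathbf n=(n_1,\dots,n_K)$ be integers with sum $n$ and $n_k\ge\rho n$. The class $\mathcal M(P,\mathbf n)$ consists of the DCSBMs with connectivity $P$ such that all $s_i\in[a,b]$ and, for every $k$,
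$$
\big||\ell^{-1}(k)|-n_k\big|\le\kappa n,\qquad\Big|\sum_{i:\ell(i)=k}s_i-n_k\Big|\le\kappa n.
$$

The last condition is the usual normalization that makes $P$ identifiable. Every model in the class of Wang and Shen can be written in this form: divide $s_i$ by its community average and absorb the averages into $P$. This replaces their $C_0$ by $C_0^3$, with $[a,b]=[C_0^{-2},C_0^2]$. The case $a=b=1$ is the ordinary blockmodel.

### 2.2 The Error Exponent

A node of community $k$ with $s_i=s$ has, up to $O(\kappa d)$, expected neighbor counts $s\mu_k$, where $\mu_k=(\theta_0^2P_{kl}n_l)_{l\in[K]}$. The Poisson rate function is
$$
I(x;\nu)=\sum_l\{x_l\log(x_l/\nu_l)-x_l+\nu_l\}\in[0,\infty].
$$
For $y\in\mathbb R^K$ and $R\in[0,\infty]$, with $\min\emptyset=\infty$, define
$$
F(y;\mu,R)=\min\big\{I(x;s\mu)+\varepsilon\|x-y\|_1:\ s\in[a,b],\ x\in\mathbb R_+^K,\ \|x-y\|_1\le R\big\}.
$$

**Definition 2.** The private error exponent is $J=J(r)$, where
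$$
J(R)=\min_{k\ne l}\ \min_y\ \max\{F(y;\mu_k,R),F(y;\mu_l,R)\},\qquad r=\frac1\varepsilon\log_+\frac\varepsilon\delta,
$$
and $r=\infty$ when $\delta=0$.

In words, the counts of a node reach an ambiguous point $y$ in two moves. Sampling noise moves them to $x$ at cost $I$. Privacy then blurs up to $r$ further edges, at cost $\varepsilon$ each. Let
$$
D=\min_{k\ne l}\ \min_{s,s'\in[a,b]}\|s\mu_k-s'\mu_l\|_1.
$$

**Proposition 1.** *The function $J(\cdot)$ is nonincreasing and has the following properties.*

*(a) $D\asymp d$, and $c\varepsilon d\le J(R)\le Cd$ for all $R$.*

*(b) $J(R)=J(\infty)$ when $2R\ge D$. If $\varepsilon\to0$, then $J(\infty)=(1-o(1))\varepsilon D/2$.*

*(c) $J(R)\ge c(D-2R)_+^2/d$. If $|R-R'|=o(d)$, then $|J(R)-J(R')|=o(d)$.*

*(d) If $n_k=n/K$ and $P$ has diagonal entries $p_{\rm in}$ and off-diagonal entries $p_{\rm out}\in(0,p_{\rm in})$, then, with $0\cdot\infty=0$,*
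$$
J=\max_{z\ge0}\Big[\frac{ad}K\big\{p_{\rm in}(1-e^{-z})+p_{\rm out}(1-e^z)\big\}-(z-\varepsilon)_+\,r\Big].
$$

When $\varepsilon\to0$, the exponent drops from order $d$ to order $\varepsilon d$ as $2r$ crosses $D$. Our sharp statements exclude this transition by assuming that
$$
\varepsilon+|2r-D|/d\quad\text{is bounded away from }0.\tag{2}
$$
Condition (2) always holds if $\delta=0$, and it holds for every $\delta$ if $\varepsilon\asymp1$.

## 3 Edge-Private Community Detection

### 3.1 Pilot Estimate and Stability Certificate

For symmetric $M$, define the norm
$$
\|M\|_{\rm sdp}=\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ -\Lambda\preceq M\preceq\Lambda\}.
$$
A single edge has norm at most $2$, and $\|M\|_{\rm sdp}\le n\|M\|$. Moreover,
$$
\max_{x,y\in[-1,1]^n}x^\top My\ \le\ \|M\|_{\rm sdp}\ \le\ 2\max_{x,y\in\{\pm1\}^n}x^\top My.\tag{3}
$$
The first inequality is Cauchy–Schwarz. The second is Grothendieck's factorization theorem for symmetric matrices; see Tropp (2009).

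Put $C_1=b^2C_0$. The population matrix $\Omega$, including its diagonal, lies in the convex set
$$
\mathcal K=\{M=M^\top:\ 0\le M_{ij}\le C_1d/n,\ \|M\|_*\le KC_1d\}.
$$
Let $\Gamma$ be an $N\times n^2$ matrix with independent $\mathcal N(0,1/N)$ entries, where $N=\lceil n\kappa^{-33}\rceil$. It acts on vectorized matrices. Draw $v\in\mathbb R^N$ with density proportional to $\exp\{-\kappa\varepsilon f_A(v)/4\}$, where
$$
f_A(v)=\min_{M\in\mathcal K}\{\|A-M\|_{\rm sdp}+n\|v-\Gamma M\|_2\}.
$$
Let $\hat\Omega\in\mathcal K$ minimize $\|v-\Gamma M\|_2$ up to an additive $\kappa^{16}d$.

Normalize the nonzero rows of $\hat\Omega$ to unit length. Among the resulting rows, choose the $K$ centers with the smallest $K$-means cost, and let $\tau\in[K]^n$ be the induced labels. Define
$$
\hat\mu_{kl}=\frac1{\max(1,|\tau^{-1}(k)|)}\sum_{\tau(i)=k,\ \tau(j)=l}\hat\Omega_{ij}.
$$
We call $(\hat\Omega,\tau,\hat\mu)$ the pilot.

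**Proposition 2.** *The pilot is $(\kappa\varepsilon,0)$-edge-DP. Under any model in $\mathcal M(P,\mathbf n)$, with probability at least $1-Ce^{-n/\kappa}$ and after a permutation of the labels,*
$$
\|A-\hat\Omega\|_{\rm sdp}\le C\kappa^{16}nd,\qquad|\{i:\tau(i)\ne\ell(i)\}|\le\kappa n,\qquad\max_k\|\hat\mu_k-\mu_k\|_1\le C\kappa d.
$$

Given the pilot, the stability certificate is
$$
\gamma(A)=\tfrac12\big(\kappa^{15}nd-\|A-\hat\Omega\|_{\rm sdp}\big).
$$
It changes by at most one when an edge changes. We call $A$ *certified* if $\gamma(A)\ge0$.

### 3.2 Trimming under One-Edge Perturbation

Let $A$ be certified, and let $e(S)$ count its edges inside $S$. For $\lambda\in[\kappa^6d,\kappa^5d]$, let $S_\lambda$ be the largest maximizer of $e(S)-\lambda|S|$ over sets with $|S|\le\kappa^7n$. We delete the edges inside $S_\lambda$ and average over $\lambda$ on a logarithmic scale:
$$
A^\circ_{ij}=A_{ij}\,\eta^2\int_{\kappa^6d}^{\kappa^5d}1\big\{\{i,j\}\not\subseteq S_\lambda\big\}\,\frac{d\lambda}\lambda.
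$$
We then damp large degrees, also on a logarithmic scale:
$$
B_{ij}=A^\circ_{ij}\,\omega(x_i)\,\omega(x_j),\qquad x_i=\sum_jA^\circ_{ij},\qquad\omega(x)=\Big[\eta^2\log\frac d{\kappa^2x}\Big]_0^1.
$$
Let $\mathcal B$ be the convex set of symmetric matrices $B$ with zero diagonal, entries in $[0,1]$, row sums at most $d/\kappa^2$, and $\|B-\hat\Omega\|\le\kappa d$.

**Proposition 3.** *For every value of the pilot, the following hold.*

*(a) If $A$ is certified, then $B(A)$ is well defined, is computable in polynomial time, and lies in $\mathcal B$.*

*(b) If $A,A'$ are certified and differ in one edge, then $|B(A)-B(A')|_1\le1+4\eta^2$.*

*(c) Fix a model in $\mathcal M(P,\mathbf n)$ and a node $i$. Outside an event that depends only on $A$ and has probability at most $Ce^{-d/\kappa}$, the $i$th rows of $B(A)$ and $A$ agree whenever $A$ is certified.*

### 3.3 Releasing the Neighbor Counts

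For a symmetric $n\times n$ matrix $M$, define a symmetric matrix indexed by $[n]\times[K]$ by
$$
M^\tau_{(i,k),(j,l)}=M_{ij}\,1\{k=\tau(j),\ l=\tau(i)\}.
$$
The vector $X(B)=B^\tau\mathbf 1$ collects the counts $X_{ik}(B)=\sum_{j:\tau(j)=k}B_{ij}$. We write $X_i(B)\in\mathbb R^K$ for the block of node $i$.

For $B\in\mathcal B$, put $W=(B-\hat\Omega)^\tau$ and $t=\kappa d$, and define
$$
\begin{aligned}
\Phi_B(z)={}&\max_{p\in[0,1]^{nK}}\Big\{\langle p,z\rangle+\tfrac12p^\top Wp-t\|p\|_2^2\Big\}\\
&+\max_{q\in[0,1]^{nK}}\Big\{-\langle q,z\rangle-\tfrac12q^\top Wq-t\|q\|_2^2\Big\}.
\end{aligned}
$$
With $\varepsilon_1=(1-\eta)\varepsilon$, the noisy counts are
$$
Y=X(B)+Z,\qquad Z\text{ has density proportional to }\exp\{-\varepsilon_1\Phi_B(z)\}.\tag{4}
$$

Without the quadratic terms, $\Phi_B(z)=\|z\|_1$ and (4) is the Laplace mechanism. An edge joining coordinates $\alpha$ and $\beta$ would then enter the first maximum with weight $p_\alpha+p_\beta\le2$. The quadratic term changes this weight to $p_\alpha+p_\beta-p_\alpha p_\beta\le1$.

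**Proposition 4.** *Let $\phi_B$ be the density of $Y$. For every pilot, all $B,B'\in\mathcal B$, all $y$ and all $i$,*
$$
|\log\phi_B(y)-\log\phi_{B'}(y)|\le(1+\kappa)\,\varepsilon_1\,|B-B'|_1,\tag{5}
$$
$$
\mathbb E\exp\{(1-2\eta)\varepsilon\|Z_i\|_1\}\le\exp(\eta^2\varepsilon d).\tag{6}
$$

### 3.4 TTR for Edge-Private Clustering

Set $r_1=(1+3\eta)r+2\eta^2d$ and $r_2=(1+3\eta)r+\eta d$.

**Algorithm 1 (TTR).** The inputs are $A$, $\theta_0$, $\varepsilon$, $\delta$ and the fixed parameters.

1. Compute the pilot $(\hat\Omega,\tau,\hat\mu)$.
2. *Test.* If $\gamma(A)<0$ or $\gamma(A)+\operatorname{Lap}(1/(\kappa\varepsilon))<\kappa^{15}nd/4$, set $\tilde\ell$ to a fixed vector and go to Step 7.
3. *Trim.* Compute $B=B(A)$.
4. *Release.* Draw $Y$ from (4).
5. Independently for each $i$, with probability $[\varepsilon(\|Y_i-X_i(B)\|_1-r_1)]_0^1$, draw $\tilde Y_i$ uniformly from $X_i(B)+[0,1/\varepsilon]^K$. Otherwise set $\tilde Y_i=Y_i$. When $\delta=0$, this gives $\tilde Y=Y$.
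6. Let $\tilde\ell(i)$ minimize $F(\tilde Y_i;\hat\mu_k,r_2)$ over $k$, up to an additive $1$.
7. With probability $e^{-n/\kappa}$, replace $\tilde\ell$ by a uniform element of $[K]^n$. Output $\tilde\ell$.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-edge-DP on all graphs. It has an implementation that is also $(\varepsilon,\delta)$-edge-DP and uses $\operatorname{poly}(n)$ real arithmetic operations on every input.*

## 4 Optimality of TTR under the DCSBM

### 4.1 Upper Bound and Consistency

The following bounds apply both to Algorithm 1 and to its implementation.

**Theorem 2.** *For every $(P,\mathbf n)$ in Definition 1,*
$$
\sup_{\mathcal M(P,\mathbf n)}\mathbb E\operatorname{err}(\tilde\ell)\le\exp\{-(1-C\eta)\,J(r_2+\eta d)\}.\tag{7}
$$
*If $\varepsilon d\to\infty$ and (2) holds, the right side is $\exp\{-(1-o(1))J\}$.*

Combining (7) with Proposition 1(a) and Markov's inequality gives the next statement. It has no restriction on $d$, $\varepsilon$ or $\delta$.

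**Corollary 1.** *On the model class of Wang and Shen, TTR run with budget $\min(\varepsilon,1)$ satisfies*
$$
\mathbb E\operatorname{err}(\tilde\ell)\le C\exp\{-c\min(\varepsilon,1)\,d\}.
$$
*It recovers all labels with probability $1-O(1/n)$ when $\min(\varepsilon,1)\,d\ge C\log n$.*

The hypotheses behind (1) force $\varepsilon d\gtrsim\log^2n$. Hence TTR recovers every label throughout the range of (1), provided the constant in $d\ge C\log n$ is large enough. For bounded $\varepsilon$, those hypotheses also force $r=o(d)$. Proposition 1(c) then gives $J=(1-o(1))J(0)$, which is the exponent without privacy.

### 4.2 Lower Bound

**Theorem 3.** *Suppose $\varepsilon d\to\infty$, $d=o(n)$, and (2) holds. Every $(\varepsilon,\delta)$-edge-DP estimator, even one that knows $(P,\mathbf n)$, has worst-case risk at least $\exp\{-(1+o(1))J\}$ over $\mathcal M(P,\mathbf n)$. Consequently,*
$$
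\inf_{\hat\ell\ (\varepsilon,\delta)\text{-edge-DP}}\ \sup_{\mathcal M(P,\mathbf n)}\mathbb E\operatorname{err}(\hat\ell)=\exp\{-(1+o(1))J\},
$$
*and TTR attains this rate.*

For example, if $\delta=0$ and $\varepsilon\to0$, the minimax risk is $\exp\{-(1+o(1))\varepsilon D/2\}$. The unknown degree parameters then act only through the $\ell_1$ distances between the segments $[a,b]\mu_k$.

The sharpness claim concerns the expected misclustering rate. We do not claim a sharp constant for exact recovery. We have also not optimized the $o(1)$ terms or the degree of the running time.

## SUPPLEMENTARY MATERIAL

### S1 Properties of the Exponent

We repeatedly use the inequality $I(x;\nu)\ge\sum_l(x_l-\nu_l)^2/\{2\max(x_l,\nu_l)\}$. If $\|\nu\|_1$ and $I(x;\nu)$ are $O(d)$, it gives
$$
\|x\|_1=O(d),\qquad\|x-\nu\|_1\le C\sqrt{d\,I(x;\nu)}.\tag{8}
$$

A *configuration* consists of labels $k\ne l$, scalars $s,s'\in[a,b]$, and vectors $x,x'\ge0$ and $y$. Its *radius* is $\max(\|x-y\|_1,\|x'-y\|_1)$. Its *cost* is the larger of $I(x;s\mu_k)+\varepsilon\|x-y\|_1$ and $I(x';s'\mu_l)+\varepsilon\|x'-y\|_1$.

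Thus $J(R)$ is the least cost at radius at most $R$. We may take $y$ coordinatewise between $x$ and $x'$. The minimum is then attained, by (8) and lower semicontinuity.

**Lemma S1.** *If $1\le\sigma=o(d)$, there is a configuration with nonnegative integer vectors of norm $O(d)$, radius at most $(R-\sigma)_+$, and cost at most $J(R)+o(d)$.*

*Proof.* The choice $x=x'=y=0$ shows that $J(R)\le Cd$. Hence an optimal configuration has vectors of norm $O(d)$. Put $h=\sqrt{\sigma/d}$.

If $R\ge(K+1)hd$, multiply all three vectors by $1-h$ and round down. The new radius is at most $(1-h)R+K\le R-\sigma$. Otherwise replace all three vectors by $\lfloor\min(x,x')\rfloor$, which gives radius zero.

In both cases each distance grows by at most $K$, and each coordinate of $x$ and $x'$ decreases by $o(d)$. Decreasing a coordinate by $h'$ raises $I$ by at most $\int_0^{h'}\log_+(Cd/u)\,du$. This is $o(d)$ when $h'=o(d)$. ∎

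**Lemma S2.** *Let $\nu,\nu'\ge0$. Suppose $\|\nu\|_1=O(d)$, $I(x;\nu)=O(d)$ and $\|\nu-\nu'\|_1=O(\kappa d)$. Then some $x'\ge0$ satisfies $I(x';\nu')\le I(x;\nu)$ and $\|x'-x\|_1=O(\eta^2d)$.*

*Proof.* We work one coordinate at a time. If $\nu_l\le\sqrt\kappa\,d$, then either $x_l\le\kappa^{1/4}d$ or $x_l\{\frac14\log(1/\kappa)-1\}\le I(x;\nu)$. In either case $x_l=O(\eta^2d)$, and we take $x'_l=\nu'_l$.

Otherwise $h=\nu'_l/\nu_l=1+O(\sqrt\kappa)$. Take $x'_l=\nu'_l+\min(1,h)(x_l-\nu_l)$, which is within $O(\sqrt\kappa\,d)$ of $x_l$. If $h\le1$, then $I(x'_l;\nu'_l)=hI(x_l;\nu_l)$. If $h>1$, then $x'_l=h^{-1}(hx_l)+(1-h^{-1})\nu'_l$, and convexity gives $I(x'_l;\nu'_l)\le I(x_l;\nu_l)$. ∎

**Proof of Proposition 1.** The matrix with rows $\mu_k$ has singular values of order $d$, so $D\asymp d$. We have already seen that $J(R)\le Cd$. Applying (8) and the triangle inequality to an optimal configuration gives
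$$
D\le C\sqrt{dJ(R)}+2\min\{R,J(R)/\varepsilon\}.\tag{9}
$$
This proves the lower bounds in (a) and (c). The continuity statement in (c) follows from Lemma S1 and monotonicity.

For (b), let $x,x'$ be the two points attaining $D$, and let $y$ be their midpoint. This shows $J(\infty)\le\varepsilon D/2$. An optimal configuration for $R=\infty$ therefore has radius at most $D/2$. If $\varepsilon\to0$, then $\sqrt{dJ(\infty)}=o(d)$, and (9) gives the matching lower bound.

For (d), write the objective as $g(z)-(z-\varepsilon)_+r$, and let $z$ be its maximizer. Then $z>0$ and $g(z)\ge0$. Put $w=z(e_l-e_k)$. The inequality $I(x;\nu)\ge\langle w,x\rangle+\sum_h\nu_h(1-e^{w_h})$ gives
$$
F(y;\mu_k,r)\ge\langle w,y\rangle+g(z)-(z-\varepsilon)_+r.
$$
The same bound holds for $\mu_l$ with $-w$, which proves the lower bound on $J$.

Conversely, take $s=s'=a$ and $x_h=a\mu_{kh}e^{w_h}$. Obtain $x'$ by swapping coordinates $k$ and $l$, and let $y$ be the midpoint. The radius is $g'(z)$. By optimality of $z$, this equals $0$ if $z<\varepsilon$, lies in $[0,r]$ if $z=\varepsilon$, and equals $r$ if $z>\varepsilon$. The cost is therefore $g(z)-(z-\varepsilon)g'(z)=g(z)-(z-\varepsilon)_+r$. ∎

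### S2 Proof of Proposition 2

One edge changes $f_A$ by at most $2$. It therefore changes the normalized density of $v$ by a factor of at most $e^{\kappa\varepsilon}$, which proves privacy. For accuracy we use three events, each with failure probability at most $Ce^{-n/\kappa}$.

*The network.* For fixed sign vectors $x,y$, Bernstein's inequality gives
$$
\mathbb P\{x^\top(A-\mathbb EA)y>\kappa^{16}nd\}\le\exp(-c\kappa^{32}nd).
$$
The diagonal of $\Omega$ contributes only $O(d)$. A union bound over $4^n$ pairs and (3) yield $\|A-\Omega\|_{\rm sdp}\le C\kappa^{16}nd$. In particular, $\min f_A\le C\kappa^{16}nd$.

*The sketch.* The matrix deviation inequality (Liaw et al., 2017) states that, for a bounded set $T$ with Gaussian width $w(T)$, with probability at least $1-2e^{-u^2}$,
$$
\sup_{H\in T}\big|\|\Gamma H\|_2-\|H\|_F\big|\le CN^{-1/2}\Big\{w(T)+u\sup_{H\in T}\|H\|_F\Big\}.
$$
The set $T=\mathcal K-\mathcal K$ has nuclear radius $O(d)$, so $w(T)\le Cd\sqrt n$. With $u^2=n/\kappa$, the right side is at most $C\kappa^{16}d$.

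*The sample.* The function $f_A$ is convex. Let $v_*$ minimize it, and put $\beta=\kappa\varepsilon/4$. If $f_A(v)\ge f_A(v_*)+u$, then $f_A(v)\ge f_A((v+v_*)/2)+u/2$. A change of variables gives
$$
\mathbb P\{f_A(v)\ge f_A(v_*)+u\}\le2^Ne^{-\beta u/2}.
$$
Taking $u=\kappa^{16}nd$, for which $\beta u=n\kappa^{-83}/4$, we get $f_A(v)\le C\kappa^{16}nd$.

On these events, let $M$ attain $f_A(v)$. Both $\Gamma M$ and $\Gamma\hat\Omega$ are within $C\kappa^{16}d$ of $v$, so $\|M-\hat\Omega\|_F\le C\kappa^{16}d$. This gives the bound on $\|A-\hat\Omega\|_{\rm sdp}$. It also gives $\|H\|_{\rm sdp}\le C\kappa^{16}nd$ for $H=\hat\Omega-\Omega$.

Let $x$ be a unit eigenvector of $H$ whose eigenvalue has modulus $\|H\|$. The entries of $H$ are $O(d/n)$, so $\|H\|\,\|x\|_\infty\le Cd/\sqrt n$. By (3), $\|H\|\le\|x\|_\infty^2\|H\|_{\rm sdp}$. Hence $\|H\|^3\le C\kappa^{16}d^3$, and
$$
\|H\|_F^2\le\|H\|\,\|H\|_*\le C\kappa^5d^2.
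$$

Row $i$ of $\Omega$ is $\theta_i$ times row $\ell(i)$ of the $K\times n$ matrix $(P_{k\ell(j)}\theta_j)_{k,j}$. All singular values of this matrix are of order $\sqrt d$. Thus the rows of $\Omega$ have norm of order $d/\sqrt n$, and their normalizations take $K$ values separated by a constant $c$.

The normalized rows of $\hat\Omega$ are at total squared distance at most $C\kappa^5n$ from those of $\Omega$. Restricting the centers to data points at most doubles the optimal $K$-means cost. Therefore all but $C\kappa^5n$ nodes are assigned to a center within $c/3$ of their population value.

Every community contains such a node, and different communities require different centers. This matches the $K$ centers to the $K$ communities, so $\tau$ has at most $C\kappa^5n$ errors. The bound on $\hat\mu$ now follows from (3) applied to $H$, together with Definition 1. ∎

### S3 Proof of Proposition 3

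*An exceptional set.* Compute a diagonal $\Lambda$ with $-\Lambda\preceq A-\hat\Omega\preceq\Lambda$ and $\operatorname{tr}\Lambda\le2\kappa^{15}nd$. At most $2\kappa^8n$ nodes have $\Lambda_{ii}>\kappa^7d$. By (3), the set $S$ of nodes with degree above $d/\kappa$ satisfies $|S|d/\kappa\le C_1d|S|+\kappa^{15}nd$, so $|S|\le2\kappa^{16}n$.

Start from these two groups of nodes, and repeatedly add a node with more than $\kappa^6d/2$ neighbors in the current set. If $\lceil\kappa^8n\rceil$ nodes were added, the current set $S$ would satisfy $|S|\le4\kappa^8n$ and
$$
\kappa^{14}nd\le2e(S)\le C_1d|S|^2/n+\kappa^{15}nd,
$$
which is impossible. The process thus ends at a set $U$ with $|U|\le4\kappa^8n$. Each node outside $U$ has degree at most $d/\kappa$ and at most $\kappa^6d/2$ neighbors in $U$. Also,
$$
\|(A-\hat\Omega)_{U^c\times U^c}\|\le\kappa^7d.\tag{10}
$$

*The maximizers.* Suppose $|S|\le\kappa^7n$ and $T=S\setminus U$ is nonempty. By (10), $e(T)\le C\kappa^7d|T|$. Hence
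$$
e(S)-e(S\cap U)\le(C\kappa^7d+\kappa^6d/2)|T|<\lambda|T|.
$$
Every maximizer therefore lies in $U$. In particular, the union of two maximizers obeys the size constraint, even if they belong to different certified graphs.

Write $f(S)=e(S)-\lambda|S|$. Let $f'$ be the corresponding function for a certified graph $A'\ge A$ and a threshold $\lambda'\le\lambda$. If $S$ and $S'$ maximize $f$ and $f'$, supermodularity of $e$ gives
$$
f'(S\cup S')-f'(S')\ge f(S\cup S')-f(S')\ge f(S)-f(S\cap S')\ge0.
$$
So $S\cup S'$ maximizes $f'$. It follows that the largest maximizer $S_\lambda$ is unique, shrinks as $\lambda$ increases, and grows when an edge is added.

All subsets of $U$ obey the size constraint. The nested family $(S_\lambda)$ is therefore found by a parametric minimum cut on $U$ (Gallo et al., 1989).

*Part (a).* The row sums of $B$ are at most $d/\kappa^2$, because $\omega$ vanishes beyond that value. On $U^c\times U^c$ we have $B=A$. Let $B^U$ and $\hat\Omega^U$ retain the entries with at least one index in $U$. Then $\|\hat\Omega^U\|\le\|\hat\Omega^U\|_F\le C\kappa^4d$.

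The set $S_*=S_{\kappa^5d}$ lies in every $S_\lambda$, so $B$ vanishes inside it. For nonempty $T\subseteq U\setminus S_*$, optimality gives $e(S_*\cup T)-e(S_*)\le\kappa^5d|T|$. Some node of $T$ thus has at most $2\kappa^5d$ neighbors in $S_*\cup T$.

Starting from $T=U\setminus S_*$, remove such nodes one at a time, and orient those edges away from the removed node. Orient the edges between $U^c$ and $U$ toward $U$. This writes $B^U=Q+Q^\top$, where $Q\ge0$ has row sums at most $2\kappa^5d$ and column sums at most $d/\kappa^2$. The Schur test gives $\|Q\|\le\sqrt2\,\kappa^{3/2}d$. Together with (10), this yields $\|B-\hat\Omega\|\le\kappa d$.

*Part (b).* Let $A'$ be $A$ with one added edge, so that $S_\lambda\subseteq S'_\lambda$. Let $G_A(\lambda)$ be the maximum of $e(S)-\lambda|S|$. Then $0\le G_{A'}-G_A\le1$, and $G_A$ has derivative $-|S_\lambda|$ almost everywhere.

Optimality of $S_\lambda$ gives $e(S'_\lambda)-e(S_\lambda)\le\lambda(|S'_\lambda|-|S_\lambda|)$, with edges counted in $A$. The new edge contributes at most one, so
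$$
\begin{aligned}
|A^\circ-A'^\circ|_1&\le1+\eta^2\int\{e(S'_\lambda)-e(S_\lambda)\}\,\frac{d\lambda}\lambda\\
&\le1+\eta^2\int(|S'_\lambda|-|S_\lambda|)\,d\lambda\ \le\ 1+\eta^2.
\end{aligned}
$$
Changing $A^\circ_{ij}$ at unit speed moves $B$, in the norm $|\cdot|_1$, at speed at most $1+x_i|\omega'(x_i)|+x_j|\omega'(x_j)|\le1+2\eta^2$. Finally, $(1+\eta^2)(1+2\eta^2)\le1+4\eta^2$.

*Part (c).* Let $\lambda=\kappa^6d$. A nonempty set of size $h$ with at least $\lambda h$ edges has $h\ge2\lambda$. By the Chernoff bound, the probability that such a set exists with $h\le\kappa^7n$ is at most
$$
\sum_{2\lambda\le h\le\kappa^7n}\Big\{\frac{en}h\Big(\frac{Ch}{\kappa^6n}\Big)^\lambda\Big\}^h\le\sum_{h\ge2\lambda}\{C\kappa^{-6}(C\kappa)^{\lambda-1}\}^h\le2e^{-2\lambda^2}\le e^{-d/\kappa}.
$$
If there is no such set, every $S_\lambda$ is empty and $A^\circ=A$.

A given degree exceeds $d/\kappa-1$ with probability at most $e^{-2d/\kappa}$. Hence $i$ or one of its neighbors has degree above $d/\kappa$ with probability at most $(1+C_1d)e^{-2d/\kappa}$. Outside these events, row $i$ is unchanged. ∎

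### S4 Proof of Proposition 4

Splitting a bilinear form according to the pair $(\tau(i),\tau(j))$ and applying Cauchy–Schwarz shows that $\|M^\tau\|\le\|M\|$. Thus $\|W\|\le t$. The entries of $W$ are $O(1)$, and its absolute row sums are at most $2d/\kappa^2$.

Both objectives in $\Phi_B$ are $t$-strongly concave. Their maximizers $p(z),q(z)$ are unique and $(1/t)$-Lipschitz. Hence $\Phi_B$ is convex and differentiable, and its gradient $u=p-q$ is $(2/t)$-Lipschitz. Moreover,
$$
\|z\|_1-2tnK\le\Phi_B(z)\le\|z\|_1.\tag{11}
$$
The optimality conditions at a coordinate $\alpha$ read
$$
p_\alpha=\Big[\frac{z_\alpha+(Wp)_\alpha}{2t}\Big]_0^1,\qquad q_\alpha=\Big[\frac{-z_\alpha-(Wq)_\alpha}{2t}\Big]_0^1.\tag{12}
$$

*The maximizers are small on average.* Let $w$ be supported on the $K$ coordinates of node $i$, with $\|w\|_\infty\le1-\eta$. Let $\mathbb E_w$ refer to the density proportional to $\exp\{-\varepsilon_1(\Phi_B(z)-\langle w,z\rangle)\}$. By (11), this density has exponential tails. For every Lipschitz function $\varphi$, integration by parts gives
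$$
\varepsilon_1\,\mathbb E_w[\varphi\cdot(u_\alpha-w_\alpha)]=\mathbb E_w[\partial_\alpha\varphi].\tag{13}
$$
With $\varphi=u_\alpha-w_\alpha$, we obtain $\mathbb E_w(u_\alpha-w_\alpha)^2\le2/(\varepsilon_1t)\le\kappa^{98}$. So $\mathbb E_w|u_\alpha|\le|w_\alpha|+\kappa^{49}$.

If $p_\alpha$ and $q_\alpha$ are both positive, (12) gives $2t(p_\alpha+q_\alpha)\le(Wu)_\alpha$. Otherwise $p_\alpha+q_\alpha=|u_\alpha|$. Therefore, for every $\alpha$,
$$
\mathbb E_w(p_\alpha+q_\alpha)\le|w_\alpha|+\kappa^{49}+\frac{C+2d\kappa^{47}}{2t}\le|w_\alpha|+C\kappa^{46}.\tag{14}
$$

*Proof of (5).* Put $\Psi(B,y)=\Phi_B(y-X(B))$. For $i<j$, let $\alpha=(i,\tau(j))$ and $\beta=(j,\tau(i))$. The maximizers are unique, so the envelope theorem gives
$$
\frac{\partial\Psi}{\partial B_{ij}}=(q_\alpha+q_\beta-q_\alpha q_\beta)-(p_\alpha+p_\beta-p_\alpha p_\beta).
$$
Each bracket lies in $[0,1]$, so this derivative lies in $[-1,1]$. By (14) with $w=0$, its expectation under $\phi_B$ is at most $\kappa$ in modulus. Differentiating the normalizing constant as well, we obtain
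$$
\Big|\frac{\partial\log\phi_B(y)}{\partial B_{ij}}\Big|=\varepsilon_1\Big|\frac{\partial\Psi}{\partial B_{ij}}(B,y)-\mathbb E\,\frac{\partial\Psi}{\partial B_{ij}}(B,Y)\Big|\le(1+\kappa)\varepsilon_1.
$$
Integrating along the segment from $B$ to $B'$, which stays in $\mathcal B$, proves (5).

*Proof of (6).* Let $h_\alpha=\sum_\beta|W_{\alpha\beta}|(p_\beta+q_\beta)$. By (14), $\mathbb E_wh_\alpha\le C+Cd\kappa^{44}\le t$. By (12), $u_\alpha=\operatorname{sign}(z_\alpha)$ whenever $|z_\alpha|\ge2t+h_\alpha$. Hence, for every $z$,
$$
z_\alpha(u_\alpha-w_\alpha)\ge\eta|z_\alpha|-2(2t+h_\alpha).
$$
Taking $\varphi=z_\alpha$ in (13) gives $\eta\,\mathbb E_w|Z_\alpha|\le1/\varepsilon_1+6t\le7t$. The log moment generating function is convex, so
$$
\log\mathbb E_0\,e^{\varepsilon_1\langle w,Z\rangle}\le\varepsilon_1\langle w,\mathbb E_wZ\rangle\le7K\kappa\varepsilon d/\eta.
$$
Now sum over the $2^K$ vectors $w$ with entries $\pm(1-\eta)$ on the block of $i$. Since $(1-\eta)\varepsilon_1\ge(1-2\eta)\varepsilon$, the left side of (6) is at most $2^K\exp(7K\kappa\varepsilon d/\eta)\le\exp(\eta^2\varepsilon d)$. ∎

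### S5 Proof of Theorem 1

Put $\delta_0=e^{-n/\kappa^2}$. Fix the pilot and two graphs $A,A'$ that differ in one edge.

If either graph is not certified, both have $\gamma<1$. Each then passes the test with probability at most $\exp\{-\kappa\varepsilon(\kappa^{15}nd/4-1)\}\le\delta_0$. Their output laws are within $\delta_0$ in total variation.

Suppose both are certified, with trimmed matrices $B,B'$. The test costs $\kappa\varepsilon$. By Proposition 3(b) and (5), the log densities of $Y$ differ by at most
$$
(1+\kappa)(1-\eta)(1+4\eta^2)\varepsilon\le(1-\eta/2)\varepsilon.
$$

For Step 5, let $\Delta_i=\|X_i(B)-X_i(B')\|_1$, so that $\sum_i\Delta_i\le3$. Condition on $Y=y$. The two replacement probabilities at node $i$ differ by at most $\varepsilon\Delta_i$, and so do the two uniform laws in total variation. Both probabilities vanish if $\|y_i-X_i(B)\|_1\le r_1-3$.

By (6), the total variation distance between the two conditional laws of $\tilde Y$, averaged over $y\sim\phi_B$, is therefore at most
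$$
\sum_i2\varepsilon\Delta_i\,\mathbb P(\|Z_i\|_1>r_1-3)\le6\varepsilon\exp\{\eta^2\varepsilon d-(1-2\eta)\varepsilon(r_1-3)\}\le\varepsilon e^{-\varepsilon r}\le\delta.
$$
It follows that $\mathbb P_B(\tilde Y\in E)\le e^{(1-\eta/2)\varepsilon}\,\mathbb P_{B'}(\tilde Y\in E)+\delta$ for every $E$. By composition with the pilot and the test, Steps 1–6 are $(\varepsilon',\delta+\delta_0)$-edge-DP, where $\varepsilon'=(1-\eta/2+2\kappa)\varepsilon$.

An implementation of these steps with total variation error $O(\delta_0)$ on every input is then $(\varepsilon',\delta+C\delta_0)$-edge-DP. After Step 7, every nonempty event has probability at least $e^{-n/\kappa}K^{-n}$. Since $\kappa\varepsilon\ge1/n$, we have $C\delta_0\le\kappa\varepsilon\,e^{-n/\kappa}K^{-n}$. The term $C\delta_0$ is thus absorbed by raising $\varepsilon'$ to $\varepsilon'+\kappa\varepsilon\le\varepsilon$.

It remains to give such an implementation. We use the following consequence of the hit-and-run bound of Lovász and Vempala (2006). If $V$ is convex and $L$-Lipschitz on $\mathbb R^m$, and $V(z)\ge V(0)+\|z\|_2/L-L$, then the density proportional to $e^{-V}$ can be sampled within total variation $\xi$ in $\operatorname{poly}(m,L,\log(1/\xi))$ steps.

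Because $\kappa^{-100}\le C_0n$, both sampling dimensions and $\log(1/\delta_0)$ are polynomial in $n$. The potential $\varepsilon_1\Phi_B$ meets the conditions with $L=\operatorname{poly}(n)$, by (11). So does $\kappa\varepsilon f_A/4$ when $\|\Gamma\|\le n^2$. This fails with probability at most $\delta_0$, and in that case we use the fixed label vector.

Both potentials and $\gamma$ are values of explicit convex programs. The ellipsoid method evaluates them to accuracy $e^{-\operatorname{poly}(n)}$ in polynomial time. This changes the test and all steps of the walks by $O(\delta_0)$ in total variation altogether. The decoding of $\hat\Omega$ and Step 6 are convex programs that need only the stated accuracy. The centers are found by enumerating $n^K$ choices, and trimming is polynomial by Proposition 3(a). ∎

### S6 Proof of Theorem 2

Fix a node $i$ and let $k=\ell(i)$. For a deterministic labeling $\tau$, let $\nu(\tau)$ be the mean of the count vector $X_i(A)$. Define
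$$
L_i=I\big(X_i(A);\nu(\tau)\big)+\varepsilon\|Z_i\|_1,
$$
where $\tau$ is now the pilot labeling, and $Z_i=0$ if the test fails.

By Propositions 2 and 3(c), the following all hold outside an event of probability $Ce^{-d/\kappa}$: the pilot is accurate, the test passes, $X_i(B)=X_i(A)$, and Step 7 changes nothing. We work on this event and align labels using the permutation of Proposition 2, which does not depend on $i$. Then $\|\nu(\tau)-s_i\hat\mu_k\|_1\le C\kappa d$.

*An error forces $L_i$ to be large.* Put $J_+=J(r_2+\eta d)$, and suppose $L_i\le J_+$. Step 5 guarantees
$$
\|\tilde Y_i-X_i(A)\|_1\le\min\{\|Z_i\|_1,\ r_1+1/\varepsilon\}.
$$
Apply Lemma S2 with the means $\nu(\tau)$ and $s_i\hat\mu_k$. Since $r_1+1/\varepsilon+C\eta^2d\le r_2$, we get
$$
F(\tilde Y_i;\hat\mu_k,r_2)\le L_i+C\eta^2\varepsilon d.
$$
If $\tilde\ell(i)=l\ne k$, the same bound holds for $\hat\mu_l$, with a larger $C$. Apply Lemma S2 again to replace $\hat\mu_k,\hat\mu_l$ by $\mu_k,\mu_l$. This produces a configuration with $y=\tilde Y_i$, radius at most $r_2+\eta d$, and cost at most $L_i+C\eta^2\varepsilon d$. Thus an error at $i$ implies
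$$
L_i\ge J_+-C\eta^2\varepsilon d.\tag{15}
$$
The implication is trivial when $L_i>J_+$.

*The tail of $L_i$.* If $X$ is a sum of independent Bernoulli variables with mean $\nu$, the Chernoff bounds give $\mathbb P\{I(X;\nu)\ge u\}\le2e^{-u}$. Hence $\mathbb Ee^{(1-\eta)I(X;\nu)}\le2/\eta$.

Let $\tau'$ be the pilot labeling computed after erasing the edges at $i$. Let $I$ and $I'$ denote the first term of $L_i$ under $\tau$ and $\tau'$, respectively. The labeling $\tau'$ is independent of row $i$, and given $\tau'$ the $K$ counts are independent. So $\mathbb Ee^{(1-\eta)I'}\le(2/\eta)^K$.

By privacy of the pilot, the law of $\tau$ given $A$ is at most $e^{\kappa\varepsilon\deg(i)}$ times that of $\tau'$. Hölder's inequality gives
$$
\mathbb Ee^{(1-2\eta)I}\le\big(\mathbb Ee^{\kappa\varepsilon\deg(i)/\eta}\big)^\eta\big(\mathbb Ee^{(1-\eta)I'}\big)^{1-\eta}\le e^{C\kappa\varepsilon d}(2/\eta)^K.
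$$
The bound (6) holds conditionally on $A$, the pilot and the test. Therefore $\mathbb Ee^{(1-2\eta)L_i}\le e^{2\eta^2\varepsilon d}$.

Markov's inequality and (15), averaged over $i$, now give
$$
\mathbb E\operatorname{err}(\tilde\ell)\le\exp\{-(1-2\eta)J_++C\eta^2\varepsilon d\}+Ce^{-d/\kappa}.
$$
The last term also covers the implementation error. Since $c\varepsilon d\le J_+\le Cd$, this proves (7).

Finally, assume (2). If $2r\ge D$, then $J_+=J$ by Proposition 1(b). If $2r<D$, then (2) and Proposition 1(a,c) give $J\asymp d$. In this case $r_2+\eta d-r=o(d)$, so $J_+=(1-o(1))J$ by Proposition 1(c). ∎

### S7 Proof of Theorem 3

By (2) and Proposition 1, we may pass to a subsequence on which one of two cases holds.

- **Case I:** $J\asymp d$. Take $(k,s)$, $(l,s')$ and integer vectors $x,x',y$ from Lemma S1, with $R=r$ and $\sigma=1+\varepsilon^{-1}\log4$.
- **Case II:** $\varepsilon\to0$ and $(2r-D)/d$ is bounded below by a positive constant. Take $(k,s)$ and $(l,s')$ attaining $D$, and put $y=\lfloor(s\mu_k+s'\mu_l)/2\rfloor$.

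*Reduction to one node.* Start from a labeling with community sizes $\mathbf n$ and all $s_j=1$. Fix a set $V$ of $\lfloor\kappa n/(b+1)\rfloor$ nodes. Independently give each node of $V$ the type $(k,s)$ or $(l,s')$, with equal probabilities. Every resulting model lies in $\mathcal M(P,\mathbf n)$.

Given a private estimator $\hat\ell$, let $\bar\ell$ be its relabeling that best matches the fixed labels on $V^c$. Then $\bar\ell$ is also $(\varepsilon,\delta)$-edge-DP. We claim that it makes at most $n\operatorname{err}(\hat\ell)$ errors on $V$.

This is clear if $\bar\ell$ uses the permutation attaining $\operatorname{err}(\hat\ell)$. Otherwise, there is a community none of whose nodes is labeled correctly by both relabelings. Each relabeling makes at most $n\operatorname{err}(\hat\ell)$ errors on $V^c$, so $2n\operatorname{err}(\hat\ell)\ge\rho n-|V|\ge2|V|$. This proves the claim.

Since $|V|/n\asymp\kappa=e^{-o(J)}$, it suffices to show that each $i\in V$ is mislabeled by $\bar\ell$ with probability at least $e^{-(1+o(1))J}$.

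*The privacy constraint.* Fix $i\in V$. Condition on the other types and on all edges not incident to $i$. Let $G_h$ be the part of community $h$ outside $V$. Let $X_h$ and $N_V$ count the neighbors of $i$ in $G_h$ and in $V$.

Form a reference graph by joining $i$ to a uniformly random set of $y_h$ nodes in each $G_h$, and to no other node. This is possible because $\|y\|_1=O(d)=o(n)$. On this graph, one of the events $\{\bar\ell(i)\ne k\}$ and $\{\bar\ell(i)\ne l\}$ has probability at least $1/2$. By symmetry, suppose it is the first, and let $i$ have type $(k,s)$.

The counts are then independent, with
$$
X_h\sim\operatorname{Bin}(|G_h|,\,s\theta_0^2P_{kh}),\qquad|G_h|=(1-O(\kappa))n_h,\qquad\mathbb EN_V\le C\kappa d.
$$
Given the counts, the neighbors in each $G_h$ form a uniformly random subset. Using nested subsets, couple the observed graph to the reference graph at edge distance $m=\|X-y\|_1+N_V$. Iterating the privacy inequality $m$ times gives
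$$
\mathbb P(\bar\ell(i)\ne k\mid X,N_V)\ge\tfrac12e^{-\varepsilon m}-\frac\delta{e^\varepsilon-1},
$$
and the last term is absent if $m=0$. When $r>0$, we have $\delta/(e^\varepsilon-1)\le e^{-\varepsilon r}$. Hence
$$
\mathbb P(\bar\ell(i)\ne k\mid X,N_V)\ge\tfrac14e^{-\varepsilon m}\qquad\text{whenever }m\le(r-\varepsilon^{-1}\log4)_+.\tag{16}
$$

*Case I.* Since $\|x\|_1=O(d)$ and $d=o(n)$, Stirling's formula gives
$$
\mathbb P(X=x,\ N_V=0)\ge\exp\{-I(x;s\mu_k)-o(d)\}.
$$
On this event, (16) applies with $m=\|x-y\|_1$. By Lemma S1, the error probability is at least $e^{-J-o(d)}=e^{-(1+o(1))J}$.

*Case II.* By the Chebyshev and Markov inequalities, $m\le D/2+O(\kappa d)$ with probability at least $1/2$. This is within the range of (16). The error probability is thus at least $e^{-\varepsilon D/2-o(\varepsilon d)}$, which equals $e^{-(1+o(1))J}$ by Proposition 1(b).

The chosen type has prior probability $1/2$, so the lower bound follows. Theorem 2 supplies the matching upper bound. ∎

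## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Blocki, J., Blum, A., Datta, A. and Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.

Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Chen, H., Cohen-Addad, V., d'Orsi, T., Epasto, A., Imola, J., Steurer, D. and Tiegel, S. (2023). Private estimation algorithms for stochastic block models and mixture models. *NeurIPS*; arXiv:2301.04822.

Chen, H., Sridharan, D. N. and Steurer, D. (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

Cohen-Addad, V., Epasto, A., Kaplan, H., Komlós, H. and Lattanzi, S. (2026). An efficient private algorithm for community detection. arXiv:2606.14540.

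Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Gallo, G., Grigoriadis, M. and Tarjan, R. (1989). A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Annals of Statistics* 46.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* 36.

Hehir, J., Slavković, A. and Niu, X. (2022). Consistent spectral clustering of network block models under local differential privacy. *Journal of Privacy and Confidentiality* 12.

Klopp, O. and Zadik, I. (2026). Node-private community detection in stochastic block models. arXiv:2604.09078.

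Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.

Marchis, L., Klopp, O., Loh, P.-L. and Zadik, I. (2026). Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441.

Mohamed, M. S., Nguyen, D., Vullikanti, A. and Tandon, R. (2022). Differentially private community detection for stochastic block models. *ICML*.

Nguyen, D. and Vullikanti, A. (2024). Differentially private exact recovery for stochastic block models. *ICML*.

Tropp, J. A. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.

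Wang, W. and Shen, T. (2026). NetPTR: optimal differentially private spectral community detection on sparse networks. arXiv:2606.26145.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44.
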